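# Learning by Distances in Unbounded Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-David, Itai and Kushilevitz proved that a concept class in a *bounded* metric space is uniformly learnable by distances if and only if its $\varepsilon$-capacity is finite. Their bounds on the number of queries are exponentially far apart. We remove the boundedness assumption and sharpen the count.

In an arbitrary space, a class is uniformly learnable under every equivalent metric if and only if, at every scale, it has a finite doubling constant and a finite *rank*. The same two parameters characterize learning from distances with relative errors. A class is uniformly learnable in some larger space if and only if its capacity grows polynomially. For bounded spaces all these conditions reduce to finite capacity.

When the student may query points of the larger space, we determine the query complexity of every separated class up to an absolute constant factor. For general classes we find the optimal order of the exponent in the trade-off between queries and precision.

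## 1 Introduction

A student who is told only how far his guesses are from the truth must rely on the geometry of the possible answers. The model of *learning by distances* (LBD), due to Ben-David, Itai and Kushilevitz [4], isolates this situation. Their main theorem states that, in a bounded space, a fixed number of queries suffices exactly when the class has a finite $\varepsilon$-capacity $CAP$. The number of queries then lies between about $\log CAP$ and $CAP$.

Suppose a rescue team is looking for a transmitter, using an instrument that estimates the range to it. Along an infinite straight road, with readings good to a meter, a few readings suffice, although the capacity is infinite. If the readings are good only to one percent, no fixed number suffices. Capacity does not explain the difference.

We give two extensions of the theorem of [4] to all metric spaces. The first uses the doubling constant $D$ of the class and its *rank* $h$, the height of the tallest binary hierarchy of well separated clusters in it. These are finite exactly when the class is uniformly learnable from distances with relative errors (Theorem 1). For errors of a factor $3$, the number of queries lies between $\max(D,h+1)$ and $(h+1)(1+D^{12})$. For the original additive teacher, finiteness of $D$ and $h$ at all scales characterizes learnability under every equivalent metric (Theorem 2).

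The second extension shows that polynomial growth of the capacity is always necessary, and becomes sufficient once suitable query points are added to the space (Theorem 5). In such spaces we also count the queries. For separated classes their number is within an absolute constant factor of the growth rate (Theorem 3). For arbitrary classes we obtain a bound whose exponent has the optimal order (Theorem 4).

The closest work on the model is the following. Balcázar et al. [3] estimate the query complexity by a general combinatorial dimension. Their estimate loses a factor logarithmic in the size of the class, so it does not decide learnability when the capacity is infinite. Moran and Nesterova [16] find the limiting accuracy of reconstruction from noisy distances in totally bounded spaces. They also observe that relative errors defeat the student on the line, but not on a very sparse subset of it. Theorem 1 locates the boundary between these examples. Krauthgamer and Lee [8] relate the cost of nearest neighbor search by distance queries to the doubling dimension, with a factor logarithmic in the number of points. In our setting the rank takes the place of that factor, and is also a lower bound.

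The count in Theorem 3 is related to a conjecture of Levin and of Linial, London and Rabinovich [11]. It asserts that the vertices of a graph of growth rate $a$ are distinguished by $O(a)$ integer-valued 1-Lipschitz functions. Krauthgamer and Lee [9] showed that the true order is $a\log a$. Bernshteyn and Yu [5] obtained a linear bound in an asymptotic sense, in which nearby vertices need not be distinguished. We show that $O(a)$ functions identify the vertex exactly if they are chosen in two rounds.

Section 2 fixes the notation. Section 3 treats the doubling constant and the rank, and Section 4 treats polynomial growth and the number of queries.

## 2 Preliminaries

Let $(\mathcal X,d)$ be a pseudo-metric space and $\mathcal C\subseteq\mathcal X$ a nonempty *concept class*. We write $B(x,r)$ for the closed ball. For $V\subseteq\mathcal C$, the *capacity* $CAP(V,\varepsilon)$ is the least number of $\varepsilon$-balls, centered in $\mathcal X$, that cover $V$. The letter $c$ denotes positive absolute constants.

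A teacher holds a target $t\in\mathcal C$, and a deterministic student adaptively presents queries $q\in\mathcal X$. If $d(q,t)\le\varepsilon$, the answer is $SUCCESS$ and the process ends. Otherwise the answer is a number $u$, chosen adversarially subject to one of two rules:

- an *additive teacher* of precision $\gamma>0$ obeys $|u-d(q,t)|\le\gamma$;
- a *relative teacher* of precision $\lambda>1$ obeys $d(q,t)/\lambda\le u\le\lambda\, d(q,t)$.

The additive teacher is the one of [4].

**Definition 1:** *Let $Q(\varepsilon,\gamma)$, respectively $Q^\times(\varepsilon,\lambda)$, be the least number of queries within which some student succeeds for every target and every additive, respectively relative, teacher. The class is* uniformly $(\varepsilon,\gamma)$-learnable *if $Q(\varepsilon,\gamma)<\infty$. It is* uniformly learnable *if this holds for all $\varepsilon,\gamma>0$.*

Replacing an additive answer $u$ by $\max(u,\varepsilon)$ produces a relative answer of precision $1+\gamma/\varepsilon$. If all distances are at most $b$, a relative answer of precision $1+\gamma/b$ is an additive answer of precision $\gamma$. So in bounded spaces each kind of teacher is also a teacher of the other kind.

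**Lemma 1:** *The finiteness of $Q(\varepsilon,\gamma)$ does not depend on $\gamma>0$.*

**Proof:** Let a student succeed in $\ell$ queries at precision $\gamma'$. An answer of precision $\gamma$ yields a list of at most $2\gamma/\gamma'+2$ numbers, one of which is a legal answer of precision $\gamma'$. Simulate the student on all these alternatives to depth $\ell$. This takes boundedly many queries, and one branch succeeds. □

**Definition 2:** *Let $g(r)=\sup_{x\in\mathcal C}CAP(\mathcal C\cap B(x,r),\varepsilon)$. For $\gamma\le\varepsilon/2$ the* growth rate *of $\mathcal C$ is*
$$\kappa(\varepsilon,\gamma)=\sup_{r\ge2\varepsilon}\frac{\log g(r)}{\log(r/\gamma)}.$$
*The class has* polynomial growth at scale $\varepsilon$ *if this is finite. (The condition does not depend on $\gamma$.)*

The next lemma is the counting argument of [4], applied to each ball.

**Lemma 2:** *For $\gamma\le\varepsilon/2$ we have $Q(\varepsilon,\gamma)\ge\kappa(\varepsilon,\gamma)/2$.*

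**Proof:** Restrict the target to $B(x,r)$, where $r\ge2\varepsilon$, and let the teacher round distances up to multiples of $\gamma$. Each query has at most $2r/\gamma+2\le(r/\gamma)^2$ numerical answers. A student who needs $\ell$ queries therefore has at most $(r/\gamma)^{2\ell}$ queries in his decision tree. The $\varepsilon$-balls around them cover $\mathcal C\cap B(x,r)$. □

## 3 A Characterization in Arbitrary Spaces

Two configurations slow a student down. One is a large set of nearly equidistant points. The other is a deep hierarchy of clusters, in which a query reveals little about the inside of a distant cluster. We show that there are no others.

**Definition 3:** *The* doubling constant *of $\mathcal C$ above scale $\varepsilon$ is*
$$D(\varepsilon)=\sup\{CAP(\mathcal C\cap B(x,2r),r)\ :\ x\in\mathcal X,\ r\ge\varepsilon\}.$$

**Definition 4:** *Put $\sigma(A)=\max(\operatorname{diam}A,\varepsilon)$. A* $0$-cascade *is a single point. A* $(j+1)$-cascade *is a union of two $j$-cascades $A,A'$, its* halves, *such that*
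$$d(A,A')\ge4\max(\sigma(A),\sigma(A')).$$
*The* rank *of a set is the supremum of the $j$ for which it contains a $j$-cascade. The rank of $\mathcal C$ is denoted by $h(\varepsilon)$.*

**Example 1:** *The set $\{2^n:n\in\mathbb N\}\subseteq\mathbb R$ has infinite capacity and rank $1$, since the right half of a cascade in it must be a single point. The line has infinite rank. Both have finite doubling constants.*

**Theorem 1:** *Let $\mathcal C$ be a class in any pseudo-metric space, and let $\varepsilon>0$ and $\lambda>1$. Then $\ell=Q^\times(\varepsilon,\lambda)$ is finite if and only if $D=D(\varepsilon)$ and $h=h(\varepsilon)$ are finite. In that case, with $p=\lceil\log5/(2\log\lambda)\rceil$ and $J=\lceil\log_2(32\lambda^4)\rceil$,*
$$D\le\sum_{i=0}^{\ell-1}p^i,\qquad h<p\ell,\qquad \ell\le(h+1)(1+D^J).$$
*In particular, $\max(D,h+1)\le Q^\times(\varepsilon,3)\le(h+1)(1+D^{12})$.*

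**Proof:** Suppose first that a student succeeds within $\ell$ queries.

Let $V=\mathcal C\cap B(x,2r)$ with $r\ge\varepsilon$. For a query $q$ put $m=\max(r,d(q,x)-2r)$. Every $t\in V$ with $d(q,t)>r$ has $d(q,t)\in[m,5m]$. Hence one of the $p$ numbers $\lambda m,\lambda^3m,\dots,\lambda^{2p-1}m$ is a legal answer for $t$. The tree of the student's first $\ell$ queries under these answers has at most $\sum_{i<\ell}p^i$ nodes. A target in $V$ farther than $r$ from all of them would have a legal, unsuccessful run of length $\ell$. So the $r$-balls around the nodes cover $V$, which bounds $D$.

To bound $h$, let the teacher maintain a cascade all of whose points are consistent with her answers. Given $q$, one half $A$ of this cascade has $d(q,A)\ge2\sigma(A)>\varepsilon$. She passes to $A$, and then descends $p-1$ more levels to a cascade $A'$. It has diameter at most $4^{1-p}\sigma(A)$. Put $m=d(q,A')$. Since
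$$\lambda^2\ge5^{1/p}\ge1+1/p\ge1+4^{1-p},$$
all distances from $q$ to $A'$ lie in $[m,\lambda^2m]$. She answers $\lambda m$ and keeps $A'$. A $p\ell$-cascade would let her survive $\ell$ queries, so $h<p\ell$.

Now assume that $D$ and $h$ are finite, and that the student knows the target lies in a set $V\subseteq\mathcal C$ of rank $j$. We show that within $1+D^J$ queries he either succeeds or confines the target to a subset of $V$ that contains no $j$-cascade. For $j=0$ the second outcome is impossible, so $h+1$ such phases suffice.

He chooses a $j$-cascade $A\subseteq V$ with $\sigma(A)$ at most twice the infimum of $\sigma$ over the $j$-cascades in $V$. He queries a point $x\in A$ and, unless he succeeds, receives an answer $u$. Let
$$w=\max\bigl(\varepsilon,\ u/(32\lambda^3)\bigr).$$
Then $d(x,t)\le\lambda u\le2^Jw$. Applying Definition 3 repeatedly, he covers $\mathcal C\cap B(x,2^Jw)$ by at most $D^J$ balls of radius $w$, and he queries their centers.

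Suppose none of these queries succeeds. Then $w>\varepsilon$, so $w=u/(32\lambda^3)$. The center $y$ with the smallest answer satisfies $d(y,t)\le v$, where
$$v=\lambda^2w=\frac{u}{32\lambda}\le\frac{d(x,t)}{32}.$$
The student replaces $V$ by $V\cap B(y,v)$. If this set contained a $j$-cascade $A'$, we would have $\sigma(A')\le2v$, and hence $\sigma(A)\le4v$. Therefore
$$d(A,A')\ge d(x,t)-4v-2v\ge26v\ge4\max(\sigma(A),\sigma(A')).$$
Thus $A\cup A'$ would be a $(j+1)$-cascade in $V$, a contradiction. □

The plan of lowering the height of a binary tree in each phase comes from Littlestone's algorithm [12]. Here it is carried out by querying a nearly smallest cascade.

**Corollary 1 ([4, Theorem 1]):** *In a bounded space, $\mathcal C$ is uniformly $(\varepsilon,\gamma)$-learnable if and only if $CAP(\mathcal C,\varepsilon)<\infty$.*

**Proof:** Both $D$ and $2^h$ are at most $CAP(\mathcal C,\varepsilon)$. Conversely, if the diameter is at most $2^j\varepsilon$, then $CAP(\mathcal C,\varepsilon)\le D^j$. Apply Theorem 1 and the remarks following Definition 1. □

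### 3.1 The Additive Teacher and Equivalent Metrics

Call $d'$ *equivalent* to $d$ if $d/L\le d'\le Ld$ for some constant $L$. In bounded spaces, uniform learnability is preserved by a change to an equivalent metric. In unbounded spaces it is not.

**Example 2:** *Let $\mathcal X=\mathcal C$ consist of the nonnegative integers whose decimal digits are all $0$ or $1$. In the usual metric, the query $0$ leaves at most $2\gamma+1$ candidates. For $x\ne y$ put $d'(x,y)=10^i$, where $i$ is the highest position in which they differ. This is an equivalent metric. Every $d'$-ball with more than one point splits into two smaller balls, and every query is at a constant positive distance from all points of one of them. So the class is not uniformly learnable under $d'$.*

**Theorem 2:** *A class $\mathcal C$ in any pseudo-metric space $(\mathcal X,d)$ is uniformly learnable under every pseudo-metric on $\mathcal X$ equivalent to $d$ if and only if $D(\varepsilon)$ and $h(\varepsilon)$ are finite for every $\varepsilon>0$.*

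**Proof:** Assume the parameters are finite and $d/L\le d'\le Ld$. Let $u$ be a numerical answer of an additive $(\varepsilon,\gamma)$-teacher for $d'$. Then $d(q,t)>\varepsilon/L$, and $\max(u,\varepsilon)$ is a relative answer for $d$ of precision $L(1+\gamma/\varepsilon)$. So the student of Theorem 1, with accuracy $\varepsilon/L$, succeeds.

For the converse, let $D(\varepsilon)$ or $h(\varepsilon)$ be infinite. We may assume that $\mathcal C$ is uniformly learnable under $d$ itself. By Lemma 2, its bounded subsets then have finite capacity at every scale. Fix $x_0\in\mathcal C$ and write $|x|=d(x_0,x)$. We build an equivalent metric in three steps.

*Step 1: hard finite sets.* Call a finite $S\subseteq\mathcal C$, equipped with an ultrametric $\delta$, *$n$-hard* if:

- distinct points of $S$ are more than $\varepsilon$ apart, and $d\le\delta\le4d$ on $S$;
- an adversary can answer any $n$ adaptive requests for $\delta(s,t)$, with $s\in S$, so that two points $t\in S$ fit all the answers.

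We claim that $n$-hard sets exist outside every ball $B(x_0,R)$. Such a ball contains at most $M=CAP(\mathcal C\cap B(x_0,R),\varepsilon/2)$ concepts that are pairwise more than $\varepsilon$ apart.

If $D(\varepsilon)=\infty$, some set $\mathcal C\cap B(x,2r)$ with $r\ge\varepsilon$ contains $n+2+M$ points pairwise more than $r$ apart. Keep $n+2$ of them outside $B(x_0,R)$, and let $\delta=4r$ between distinct points. The answer $4r$ eliminates at most one point each time.

If $h(\varepsilon)=\infty$, take an $(n+1+M)$-cascade. It contains $2^M>M$ disjoint $(n+1)$-cascades, and one of them, $S$, misses $B(x_0,R)$. Fix its recursive decomposition into halves. Let $\delta(s,t)$ be the diameter of the smallest member of the decomposition containing $s$ and $t$. This is an ultrametric with $d\le\delta\le\frac32d$. On the request $s$, the adversary passes to a half of the current cascade that does not contain $s$. The function $\delta(s,\cdot)$ is constant there. This proves the claim.

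*Step 2: making all other queries useless.* Let $S$ be $n$-hard. The following construction is akin to the extension of ultrametrics in [14]. Let $\pi x$ be a point of $S$ nearest to $x$, and put
$$z(x)=8d(x,S),\qquad m(x,y)=\max\{z(x),z(y),\delta(\pi x,\pi y)\},$$
$$\tau(x,y)=2m(x,y)-z(x)-z(y).$$
The larger of $m(x,y)$ and $m(y,x')$ is at least $m(x,x')$, and the smaller is at least $z(y)$. It follows that $\tau$ is a pseudo-metric. Moreover $|z(x)-z(y)|\le8d(x,y)$ and
$$2\delta(\pi x,\pi y)\le8d(\pi x,\pi y)\le z(x)+8d(x,y)+z(y).$$
Hence $\tau\le8d$, and $d_S=\max(d,2\tau)$ satisfies $d\le d_S\le16d$.

For $t\in S$ and $q\in\mathcal X$ we have
$$\tau(q,t)\ge\max\{z(q),\delta(\pi q,t)\}\ge d(q,t)/2.$$
So $d_S(q,t)=2\tau(q,t)$, and this number is determined by $q$ and $\delta(\pi q,t)$.

*Step 3: gluing.* Put $R_1=0$. Given $R_n$, choose an $n$-hard set $S_n$ outside $B(x_0,64R_n)$, and let $R_{n+1}=n+16\max_{t\in S_n}|t|$. Write $d_n=d_{S_n}$ and define
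$$w_n(x)=\max\bigl\{0,\ \min\bigl(d_n(x_0,x)-R_n,\ 64R_{n+1}-d_n(x_0,x)\bigr)\bigr\},$$
$$e_n(x,y)=\min\{d_n(x,y),\ w_n(x)+w_n(y)\},\qquad d'=\sup_ne_n.$$
Since $w_n$ is nonnegative and 1-Lipschitz for $d_n$, each $e_n$ is a pseudo-metric. Therefore so is $d'$, and $d'\le16d$. Given $|x|\ge|y|$, choose $n$ with $2R_n\le|x|\le2R_{n+1}$. Then $w_n(x)\ge|x|/2\ge d(x,y)/4$. Thus $d'\ge d/4$.

If $t\in S_n$ and $j\ne n$, the choice of the radii gives $w_j(t)=0$. Then $e_j(q,t)=w_j(q)$, which does not depend on $t$. Hence for $t\in S_n$ the distance $d'(q,t)$ is determined by $q$, $\delta(\pi q,t)$ and $\delta(\pi x_0,t)$.

The teacher can therefore answer any $n-1$ queries with distances that are exact for two different targets. These targets are more than $\varepsilon/4$ apart in $d'$, so all the answers exceed $\varepsilon/8$. As $n$ is arbitrary, $\mathcal C$ is not uniformly $(\varepsilon/8,\gamma)$-learnable under $d'$ for any $\gamma$. □

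## 4 The Growth Rate and the Complexity of the Student

We now ask when the necessary condition of Lemma 2 is sufficient, and when its bound is attained. The class $(\mathcal C,d')$ of Example 2 has polynomial growth. It fails to be learnable only because the space offers too few queries.

**Definition 5:** *The space $\mathcal X$ is* ample *for $\mathcal C$ if, for every bounded nonempty $V\subseteq\mathcal C$ and every 1-Lipschitz $f:V\to\mathbb R$, there is $q\in\mathcal X$ such that $d(q,\cdot)-f$ is constant on $V$.*

In an ample space, a student who knows that $t\in V$ can *read* $f(t)$ to within $\gamma$ by one query. The standard construction of Katětov [7] supplies such spaces.

**Lemma 3:** *For every $\mathcal C\subseteq\mathcal X$ and $\varepsilon>0$ there is a space $\widehat{\mathcal X}$ that contains $\mathcal X$ isometrically, is ample for $\mathcal C$, and leaves the $\varepsilon$-capacities of all subsets of $\mathcal C$ unchanged.*

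**Proof:** For each pair $V,f$ as above, add a constant to $f$ so that $f\ge\operatorname{diam}V+2\varepsilon$. Add a new point, represented by the function $\varphi(y)=\inf_{v\in V}(f(v)+d(v,y))$ on $\mathcal X$. Represent $x\in\mathcal X$ by $d(x,\cdot)$, and use the supremum distance between functions.

The function $\varphi$ is 1-Lipschitz, equals $f$ on $V$, and satisfies $\varphi(x)+\varphi(y)\ge d(x,y)$. So its distance from $x$ is $\varphi(x)$. This gives ampleness. Since $\varphi\ge2\varepsilon$, no new $\varepsilon$-ball meets $\mathcal C$. □

### 4.1 Separated Classes

**Theorem 3:** *Let $\mathcal X$ be ample for $\mathcal C$, and let distinct concepts be more than $2\varepsilon$ apart. For every $0<\gamma\le\varepsilon/2$,*
$$\tfrac12\,\kappa(\varepsilon,\gamma)\ \le\ Q(\varepsilon,\gamma)\ \le\ c\,(1+\kappa(\varepsilon,\gamma)).$$

For the proof we need three lemmas. For an integer $a\ge1$, say that a finite metric space $N$ has *rate $a$* if its nonzero distances are at least $1$ and $|B(x,r)|\le r^a$ for all $x\in N$ and $r\ge4$. A *contraction* is a 1-Lipschitz map, where $\mathbb Z^k$ and $\mathbb R^k$ carry the maximum norm.

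The first lemma disposes of the large scales. It is a metric counterpart of embedding results for graphs in [9, 5], and like them it uses random perturbations at many scales and the Local Lemma. We include a proof of the form we need. The exponential shifts are taken from [15].

**Lemma 4:** *If $N$ has rate $a$, there is a contraction $N\to\mathbb Z^{20a}$ whose fibers have at most $(ca)^{64a}$ points.*

**Proof:** Put $k=20a$ and $s_0=ca^8$, with $c$ large. An *$s$-cell* is a half-open cube of the grid $s\mathbb Z^k$. Call $F:N\to\mathbb R^k$ *$s$-sparse* if it sends at most $s^{8a}$ points into each $s$-cell. We prove:

(∗) If $s\ge s_0$ and $F$ is $s$-sparse, then $F+G$ is $\sqrt s$-sparse for some $(1/s)$-Lipschitz map $G$.

This suffices. The zero map is $s_0^{2^j}$-sparse for large $j$. Applying (∗) $j$ times gives an $s_0$-sparse contraction $F$, because the Lipschitz constants sum to at most $1$. Then $\lfloor F/s_0\rfloor$ has the required fibers. It is a contraction because $\lceil d/s_0\rceil\le d$ for $d\ge1$.

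To prove (∗), let $T=4a\ln s$. Take independent exponential variables $E_{y,i}$ of mean $1$, for $y\in N$ and $1\le i\le k$, and set
$$G_i(x)=\frac sT\,\max_{y\in N}\Bigl(\min(E_{y,i},T)-\frac{T\,d(x,y)}{s^2}\Bigr).$$
The map $G$ is $(1/s)$-Lipschitz and takes values in $[0,s]^k$. Only points $y\in B(x,s^2)$ affect $G(x)$.

The density of a shifted exponential variable at $u$ is at most the probability that the variable exceeds $u$. So the density at $u$ of the maximum of independent such variables is at most the probability that exactly one of them exceeds $u$, which is at most $1$. Truncation at $T$ affects one of the variables indexed by $B(x,s^2)$, for a given $i$, with probability at most $s^{2a}e^{-T}=s^{-2a}$. Hence $G_i(x)$ falls into a given interval of length $\sqrt s$ with probability at most
$$T/\sqrt s+s^{-2a}\le s^{-1/4}/3.$$
Here we used $a\le s^{1/8}$ and $s\ge c$.

Fix a $\sqrt s$-cell $P$, and call $x$ *relevant* to $P$ if $F(x)\in P-[0,s]^k$. At most $3^ks^{8a}$ points are relevant. The expected number of points sent into $P$ by $F+G$ is therefore at most $s^{8a-k/4}=s^{3a}$.

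Color $N$ greedily with at most $(2s^2)^a\le s^{3a}$ colors, so that points of one color are more than $2s^2$ apart. The number $Y$ of points of one color sent into $P$ is a sum of independent indicators. Thus $\mathbb Ee^Y\le e^{2\mathbb EY}$, and
$$\Pr[\,Y>2\mathbb EY+s^a/2\,]\le e^{-s^a/2}.$$
Sum over the colors and note that $2s^{3a}+s^{4a}/2\le s^{4a}$. The bad event that $P$ receives more than $s^{4a}$ points has probability at most $s^{3a}e^{-s^a/2}$.

The events of two cells share a variable only if they have relevant points within $2s^2$ of each other. Each point is relevant to at most $(\sqrt s+2)^k$ cells. So only finitely many cells matter, and each event shares variables with at most
$$3^ks^{8a}\cdot s^{3a}\cdot(\sqrt s+2)^k\le s^{31a}$$
events, itself included. By the Lovász Local Lemma [6], all the events can be avoided if $e$ times the product of these two bounds is at most $1$. This is the inequality $e\,(s^a)^{34}e^{-s^a/2}\le1$, which holds for large $c$. □

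A fiber may still hold $a\log a$ bits of information. The next lemma is the source of the saving. After only $O(a)$ of these bits are known, the remaining candidates form a hierarchy whose levels can all be read at once. It uses ball growing [2] at several scales, as in metric Ramsey theory [14].

**Lemma 5:** *If $N$ has rate $a$, it can be partitioned into at most $4^a\ln|N|+1$ sets, each of which has an injective contraction into $\mathbb Z^{8a}$.*

**Proof:** It suffices to find one such set $W$ with $|W|\ge4^{-a}|N|$, since we may remove it and repeat.

Let $U\subseteq N$ be nonempty and let $R\ge4$ be an integer. Pick $x\in U$. Since $|B(x,R^2)|\le R^{2a}$, some integer $0\le i<R$ satisfies
$$|U\cap B(x,(i+1)R)|\le R^{2a/R}\,|U\cap B(x,iR)|.$$
Keep the points of the inner ball, remove the whole outer ball from $U$, and continue until $U$ is exhausted. We keep at least a fraction $R^{-2a/R}$ of $U$. The kept points form pieces of size at most $R^{2a}$, at mutual distances greater than $R$.

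Let $R_0=4$ and $R_{j+1}=R_j^2$, and choose $J$ with $R_J\ge\operatorname{diam}N$. Apply this operation successively with $R_0,\dots,R_J$, and let $W$ be the set that survives. Because
$$\sum_j\frac{2\log_2R_j}{R_j}=1+\frac12+\frac1{16}+\cdots<2,$$
we have $|W|\ge4^{-a}|N|$.

A *$j$-component* is a connected component of the graph on $W$ that joins points at distance at most $R_j$. It has at most $R_j^{2a}$ points. The $(-1)$-components are the single points.

Put $b_0=2$ and $b_j=R_j^{1/4}$ for $j\ge1$. Then $b_j^{8a}\ge R_j^{2a}$ for all $j$, and $b_0\cdots b_j=R_{j-1}$ for $j\ge1$. Inside each $j$-component, label the $(j-1)$-components by distinct vectors of $\{0,\dots,b_j-1\}^{8a}$. Let $v_j(x)$ be the label of the $(j-1)$-component of $x$, and define
$$H(x)=\sum_{j=0}^J b_0\cdots b_{j-1}\,v_j(x).$$

For $x\ne y$, let $j$ be least such that they lie in one $j$-component. Their labels differ at $j$ and agree above $j$. By uniqueness of mixed-radix expansions, $H(x)\ne H(y)$. Also $\|H(x)-H(y)\|\le b_0\cdots b_j-1$. For $j=0$ this bound is $1\le d(x,y)$. For $j\ge1$ it is less than $R_{j-1}<d(x,y)$. □

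**Lemma 6:** *An unknown point of a space of rate $a$ can be identified from the values of $O(a)$ integer-valued contractions, chosen in two rounds.*

**Proof:** Take the map of Lemma 4, and partition each of its fibers by Lemma 5. The parts of a fiber can be indexed by strings of $O(a)$ bits. In the first round, ask for the $20a$ coordinates of the map and for the bits of the index of the point's part within its fiber. Each bit is a contraction, since nonzero distances are at least $1$. The answers determine the part. In the second round, ask for the $8a$ coordinates of its injective contraction. These last functions need only be defined on that part. □

One round is not enough: there are finite graphs of rate $O(a)$ whose injective contractions into $\mathbb Z^k$ require $k=\Omega(a\log a)$ [9].

**Proof (of Theorem 3):** The lower bound is Lemma 2. For the upper bound let $\kappa=\kappa(\varepsilon,\gamma)$ be finite, and rescale so that $\gamma=1/4$. Distinct concepts are then more than $1$ apart, and capacity equals cardinality. For $x\in\mathcal C$ and $r\ge4$ we get $|\mathcal C\cap B(x,r)|\le(4r)^\kappa\le r^{2\kappa}$.

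One query at a concept confines the target to a finite set of rate $\lceil2\kappa\rceil+1$. Integer-valued contractions are read exactly at precision $1/4$. So Lemma 6 identifies the target, and one more query presents it. □

### 4.2 General Classes

Without separation, the student must first find a separated family of balls containing the target. The cost of this step depends on the precision.

**Theorem 4:** *Let $\mathcal X$ be ample for $\mathcal C$, let $\mathcal C$ have polynomial growth at scale $\varepsilon$, and put $a=\lceil\kappa(\varepsilon,\varepsilon/2)\rceil+1$. For every $0<\gamma\le\varepsilon/2$,*
$$Q(2\varepsilon,\gamma)\le c\,a\,2^{48a\gamma/\varepsilon}.$$
*In particular, $O(a)$ queries suffice at precision $\varepsilon/(2a)$.*

**Proof:** Rescale so that $\varepsilon=1$. Then $g(r)\le(2r)^a$ for $r\ge2$. One query at a concept confines $t$ to a bounded set $V\subseteq\mathcal C$.

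Take a maximal $Z\subseteq V$ with pairwise distances greater than $2$. It is finite. For each $z\in Z$, cover $\mathcal C\cap B(z,2)$ by at most $g(2)$ unit balls centered within distance $3$ of $z$. Let $N$ be the set of all these centers. Then $d(t,N)\le1$, and for $x\in N$ and $r\ge4$,
$$|N\cap B(x,r)|\le g(2)\,g(r+6)\le(8(r+6))^a\le r^{4a}.$$
Color $N$ greedily with $2^{12a}$ colors so that points of one color are more than $8$ apart.

The student now searches for a color close to $t$. (For exact measurements in $\mathbb R^n$, such a search appears in [10].) Let $J=\min(a,\lfloor1/(2\gamma)\rfloor)$ and $b=\lceil2^{12a/J}\rceil$. Name the colors by words of length $J$ over $b$ letters, and fix the letters one at a time. For each possible next letter, the student reads the distance from $t$ to the points whose color begins with the resulting prefix, skipping empty sets. He chooses the letter with the smallest answer.

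Each choice increases the distance from $t$ to the remaining points by at most $2\gamma$. He therefore ends with a color class $N'$ such that $d(t,N')\le2$. Since $a/J\le1+4a\gamma$, he has used at most $Jb\le2^{13}a\,2^{48a\gamma}$ queries.

There is a unique $x^*\in N'$ with $d(x^*,t)\le2$. The space $(N',d/8)$ has rate $10a$. Let $f$ be an integer-valued contraction on a subset of this space containing $x^*$. For distinct $x,x'\in N'$, the balls $B(x,2)$ and $B(x',2)$ are at distance at least $d(x,x')/2$. So the function equal to $4f(x)$ on each ball $B(x,2)$ is 1-Lipschitz, and reading it reveals $f(x^*)$ exactly. By Lemma 6 the student finds $x^*$ with $O(a)$ more queries, and presents it. □

For a bounded class this gives $O(\log(2\,CAP))\cdot CAP^{O(\gamma/\varepsilon)}$ queries in place of the $CAP$ queries of [4], at the price of doubling $\varepsilon$. The form of this bound resembles Matoušek's bound for embedding finite metrics in $\ell_\infty$ [13]. The exponent cannot be improved by more than a constant factor.

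**Example 3:** *Let $\mathcal C$ be a 3-regular expander on $n$ vertices, placed isometrically in any space, and let $\varepsilon=\frac18\log_3n$. Then $a=O(\varepsilon)$. By the concentration of Lipschitz functions on expanders [1], a 1-Lipschitz function is within $\gamma$ of its median on all but $O(2^{-c\gamma}n)$ vertices. A query is within $2\varepsilon$ of at most $3^{4\varepsilon+1}=3\sqrt n$ vertices. For $\gamma\le\varepsilon/2$, a teacher who always answers with the median distance thus loses $O(2^{-c\gamma}n)$ targets per query. Hence $Q(2\varepsilon,\gamma)=\Omega(2^{ca\gamma/\varepsilon})$.*

**Theorem 5:** *Let $\varepsilon,\gamma>0$. In a space that is ample for $\mathcal C$, the class is uniformly $(\varepsilon,\gamma)$-learnable if and only if it has polynomial growth at scale $\varepsilon$. A class in an arbitrary space $\mathcal X$ is uniformly learnable in some space containing $\mathcal X$ isometrically if and only if it has polynomial growth at every scale.*

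**Proof:** By Lemma 1 we may take $\gamma=\varepsilon/2$ in the first statement. Necessity is Lemma 2. For sufficiency, the procedure of Theorem 4 either succeeds along the way or finds a point $x^*$ within $2\varepsilon$ of $t$. The student then tries the centers of an $\varepsilon$-cover of $\mathcal C\cap B(x^*,2\varepsilon)$, which takes at most $g(4\varepsilon)$ queries.

In the second statement, sufficiency follows by passing to $\widehat{\mathcal X}$, where no capacity is larger than in $\mathcal X$. For necessity, apply Lemma 2 in the larger space. Every $\varepsilon$-ball of that space that meets $\mathcal C$ lies in a $2\varepsilon$-ball centered in $\mathcal C$. □

Theorems 2 and 5 delimit what a criterion like that of [4] can say. Among conditions on the class that are unaffected by a change to an equivalent metric, the first gives the weakest sufficient condition for uniform learnability. Among conditions that do not refer to the surrounding space, the second gives the strongest necessary one. Every class that meets the second condition but not the first is learnable in some larger space and unlearnable under some equivalent metric. For such a class, learnability from the additive teacher in one given space depends on the exact distances to the available queries, and our results do not decide it.
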